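# Monotone Gradient Networks Need Width

Claude

*Autonomous unpublished manuscript*

## Abstract

Monotone gradient networks (mGradNets) represent gradients of convex functions by construction. The modular architecture mGradNet-M grows by adding modules, and the cascaded architecture mGradNet-C grows by adding layers. This paper shows that, with standard activations, neither resource improves the worst-case approximation rate. In every dimension $d\ge2$, the worst-case error of mGradNet-Ms with softmax modules of width $k$ on smooth convex potentials is $\Theta(k^{-1/d})$. The lower bound allows arbitrarily many modules with arbitrary weights and gates, whereas a single module attains the rate. With elementwise activations, mGradNet-Ms are not universal at any size. For mGradNet-Cs of width $k$ with tanh or sigmoid activations, the worst-case error on one smooth convex ridge is $\Theta(1/k)$ at every depth. Finally, we characterize the smooth increasing activations for which a cascade of width one is universal.

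## 1. Introduction

Gradients of convex functions serve as optimal transport maps and as learned regularization steps in inverse problems. A network can be forced into this class by restricting the signs of its weights. Sign restrictions prevent cancellation, so it is unclear which ways of enlarging such a network make it more accurate.

Chaudhari, Pranav, and Moura [1] proved that a sufficiently wide softmax layer approximates the gradient of any continuously differentiable convex function. They then proposed two architectures intended to be more efficient. The mGradNet-M adds up gated modules. It is motivated by the suggestion [1, Sec. 5.1] that splitting a 1-Lipschitz potential into $M$ summands reduces the width of each from about $\epsilon^{-d}$ to about $(M\epsilon)^{-d}$. The mGradNet-C replaces the spline activations of convex ridge regularizers [2] by deep scalar cascades. In this paper, we determine how much width these constructions can save in the worst case.

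**Contributions**: We prove that unlimited softmax modules of width $k$ have the same worst-case rate as one such module (Thm. 1). The bound has no logarithmic loss and no restriction on weights or gates. In the uniform norm, it is sharp up to a polynomial factor in $d$. We then find an inequality that monotone cascades satisfy at every depth, and deduce that unlimited depth has the same worst-case rate as one layer (Thm. 2). Both theorems hold for mean error and for explicit strongly convex targets whose condition numbers do not depend on $k$. Lastly, we show that width-one cascades with a smooth activation $\sigma$ are universal exactly when none of $\sigma$, $-\sigma$, and $(\sigma')^{-1/2}$ is convex (Thm. 3).

**Paper Organization**: Sec. 2 discusses earlier work. Sec. 3 defines the architectures and records upper bounds. Sec. 4 treats modular networks, and Sec. 5 treats cascaded networks.

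**Notation**: The domain is $\Omega=[0,1]^d$, and $\|\cdot\|$ is the Euclidean norm. For a vector field $f$, we write $\|f\|_1=\int_\Omega\|f\|$ and $\|f\|_\infty=\sup_\Omega\|f\|$. Root mean squared error lies between these norms. $\mathcal F_d$ is the set of convex functions on $\mathbb R^d$ with 1-Lipschitz gradient, and $\mathrm{LSE}(z)=\log\sum_i e^{z_i}$.

## 2. Related Work

LSE networks universally approximate convex functions [3] and their gradients [1]. The rate $k^{-2/d}$ for approximating a convex potential by $k$ affine pieces goes back to Dudley [4] and Bronshtein and Ivanov [5]. Recent lower bounds for convex networks treat both potentials [6] and gradients [7]. These bounds count the pieces of the entire approximant. A sum of modules can have arbitrarily many pieces, so they give no information when $M$ is unrestricted.

The closest precedents for Thm. 1 concern Minkowski sums. Shephard [8] showed that an indecomposable polytope cannot be approximated by sums from a closed class unless that class already contains a homothet of it. Bakaev, Brunck, and Yehudayoff [9] made this stable for simplices. Indecomposability also yields depth lower bounds for exact representation by input convex networks [10]. Our Lemma 1 is an elementary version of the stability of simplices, and we do not claim that idea. One simplex, however, only excludes widths up to about $d$. We obtain the sharp rate for every $k$ by showing that each of many small copies of this shape consumes a different neuron, at any softmax temperature. We combine this count with a volume comparison of subgradient images, as in Alexandrov's maximum principle.

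Scalar networks with input skip connections are universal when their widths and signs are unrestricted [11]. Our obstruction for monotone cascades uses the fact, familiar in one-dimensional dynamics, that maps with negative Schwarzian derivative expand cross-ratios [12]. The additional step is to find a cross-ratio bound that also survives skip connections. The positive half of Thm. 3 follows the flow method for approximating increasing functions [13].

## 3. Modular and Cascaded Networks

We first recall the two architectures of [1, Sec. 6].

**Definition 1** (mGradNet-M). A modular network has the form
$$f(x)=a+\sum_{m=1}^M\rho_m(\phi_m(z_m))\,W_m^\top\nabla\phi_m(z_m),\qquad z_m=W_mx+b_m,$$
where each gate $\rho_m$ is continuous, nonnegative, and nondecreasing on the range of $\phi_m$. The width of a module is the number of rows of $W_m$. A *softmax module* has $\phi_m=\mathrm{LSE}$. An *elementwise module* has $\phi_m(z)=\sum_i\psi_i(z_i)$ with convex differentiable $\psi_i$. The class $\mathcal M_k$ consists of all networks built from any finite number of softmax modules of width at most $k$ and elementwise modules of any width.

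Temperatures and nonnegative mixing weights can be absorbed into $W_m,b_m,\rho_m$. The ungated softmax-minus-softmin module of [1, App. B] is a sum of two softmax modules, so it is also covered.

**Definition 2** (mGradNet-C). A *channel* of depth $L$ is a function $g(s)=\alpha_L\sigma_L(z_{L-1}(s))$, where
$$z_0(s)=\beta_0s+b_0,\qquad z_\ell(s)=\beta_\ell s+\alpha_\ell\sigma_\ell(z_{\ell-1}(s))+b_\ell,\qquad \alpha_\ell,\beta_\ell\ge0.$$
A cascaded network of width $k$ has the form $f(x)=b+\sum_{i=1}^kw_i\,g_i(w_i^\top x)$ with channels $g_i$.

The following routine bounds use neither multiple modules nor depth. They are the benchmarks for our results.

**Proposition 1.** *Let $F\in\mathcal F_d$.*

*(a) One softmax module of width at most $k$ achieves $\|f-\nabla F\|_\infty\le\sqrt d\,k^{-1/d}$.*

*(b) If $F(x)=\psi(x_1)$, a tanh or sigmoid cascade of width $k$ and depth one achieves $\|f-\nabla F\|_\infty\le2/k$.*

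*Proof.* (a) Let $n=\lfloor k^{1/d}\rfloor$ and divide $\Omega$ into $n^d$ equal cubes with centers $y_i$. Let $\ell_i$ be the tangent plane of $F$ at $y_i$. For $B_i=F(x)-\ell_i(x)$, the standard inequalities for smooth convex functions give
$$\tfrac12\|\nabla F(x)-\nabla F(y_i)\|^2\le B_i\le\tfrac12\|x-y_i\|^2.$$
The probabilities $\pi_i\propto e^{t\ell_i(x)}$ satisfy $\sum_i\pi_iB_i\le\min_iB_i+t^{-1}\log k$. By Jensen's inequality, $f=\sum_i\pi_i\nabla F(y_i)$ has squared error at most $d/(4n^2)+2t^{-1}\log k$. Since $2n>k^{1/d}$, a large $t$ suffices.

(b) At the midpoint of each interval $[(i-1)/k,i/k]$, place a steep sigmoid whose height is the increment of $\psi'$ on that interval. Each height is at most $1/k$. ∎

## 4. Lower Bounds for Modular Networks (mGradNet-M)

Throughout this section, $d\ge2$. Since the number of modules is unrestricted, we seek a *linear* inequality that holds for every module and is therefore inherited by sums. We construct a local test in Sec. 4.1, derive the inequality in Sec. 4.2, and give a potential that violates it in Sec. 4.3.

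### 4.1 A Linear Test for a Rigid Shape

Let $v_0,\dots,v_d$ be the vertices of a regular simplex $\Delta$, with $\|v_i\|=1$ and $v_i^\top v_j=-1/d$ for $i\ne j$. Then $\sum_jv_j=0$, and $\Delta$ contains the ball of radius $1/d$ about the origin. Hence
$$\max_j u^\top v_j\ge\|u\|/d\qquad\text{for all }u\in\mathbb R^d.\tag{1}$$
Define
$$t_i(y)=-d\,v_i^\top y-1,\qquad P(y)=\max\{0,t_0(y),\dots,t_d(y)\}.$$
The function $P$ is $d$-Lipschitz, vanishes on $\Delta$, and equals $1$ on the boundary of $2\Delta$. It is affine on $\Delta$ and on each $R_i=\mathrm{conv}\{v_j,2v_j:j\ne i\}$. These $d+2$ cells cover $2\Delta$.

For a cell $R$, let $z_R$ be the average of its vertices. Define
$$D(G)=\sum_R\ \sum_{v\text{ vertex of }R}\big(G(v)-G(z_R)\big),\qquad \lambda(G)=\frac1{d+1}\sum_jG(2v_j)-G(0).$$
Both functionals are linear, vanish on affine functions, and are nonnegative on convex functions. Moreover, $D(P)=0$ and $\lambda(P)=1$.

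**Lemma 1** (Stability of the Shape). *Let $G:\mathbb R^d\to\mathbb R$ be convex, and let $\ell$ be any affine function supporting $G$ at $0$. Then $|G-\ell-\lambda(G)P|\le12D(G)$ on $2\Delta$.*

*Proof.* Subtract $\ell$ and write $D=D(G)$. If $\ell_R$ supports $G$ at $z_R$, then $G-\ell_R$ is convex and nonnegative, and its values at the vertices of $R$ sum to at most $D$. Thus $0\le G-\ell_R\le D$ on $R$. In particular, $0\le G\le D$ on $\Delta$.

Write $\ell_i=\ell_{R_i}$ and $\lambda_i=-\ell_i(0)$. Each point of $R_i$ has the form $tz$ with $z\in\Delta\cap R_i$ and $1\le t\le2$. We have $|\ell_i(z)|\le D$, $P(tz)=t-1$, and $\ell_i(tz)=t\ell_i(z)+(t-1)\lambda_i$. Therefore $|G-\lambda_iP|\le3D$ on $R_i$.

Since $d\ge2$, any two cells $R_i,R_{i'}$ share a vertex $2v_j$, so $|\lambda_i-\lambda_{i'}|\le6D$. Every $G(2v_j)$, and hence $\lambda(G)$, is then within $9D$ of every $\lambda_i$. The claim follows because $0\le P\le1$ on $2\Delta$. ∎

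Our test is
$$\Lambda(G)=\lambda(G)-\frac{12}{\delta}D(G),\qquad\delta=\frac1{30d^3}.$$
It is a finite combination of point values on $2\Delta$. Its coefficients sum to zero, and their absolute values sum to at most $A=3000d^5$. We have $\Lambda(P)=1$. If $G$ is convex and $\Lambda(G)>0$, then $\lambda=\lambda(G)\ge\Lambda(G)$, and Lemma 1 gives
$$|G-\ell-\lambda P|\le\delta\lambda\quad\text{on }2\Delta.\tag{2}$$

### 4.2 An Inequality for All Modular Networks

A module is the gradient of $T(S(x))$, where $S(x)=\phi(Wx+b)$ and $T$ is a convex nondecreasing antiderivative of the gate. Interpolate $T$ piecewise linearly on $S(\Omega)$. This shows that, up to a constant, $T\circ S$ is a uniform limit on $\Omega$ of nonnegative combinations of functions
$$G(x)=\max\{S(x),s\},\qquad s\in\mathbb R.$$
We call these functions *atoms*. The *slopes* of a softmax atom are $0$ and the rows of $W$. The only slope of an elementwise atom is $0$. An atom arising from $\mathcal M_k$ thus has at most $k+1$ slopes.

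Let $U(G)$ be the set of $q$ for which $G(y)-q^\top y$ attains its minimum over $\mathbb R^d$ and has all its minimizers in $2\Delta$.

**Lemma 2** (Passing the Test Requires a Slope). *Let $G$ be an atom with $\Lambda(G)>0$. Then $U(G)$ contains an open ball of radius $\lambda(G)/3$ and at least one slope of $G$.*

*Proof.* Let $p$ be any subgradient of $G$ at $0$, and use $\ell(y)=G(0)+p^\top y$ in (2). If $\|q-p\|<\lambda/3$, then on the boundary of $2\Delta$,
$$G(y)-q^\top y-G(0)\ge(1-\delta)\lambda-2\lambda/3>0.$$
Convexity implies $q\in U(G)$, which proves the first claim. If $S(0)\le s$, we may take $p=0$, and the second claim follows too.

Assume $S(0)>s$. Separating $0$ from the closed convex set $\{S\le s\}$ gives a unit vector $u$ such that $G=S$ on the half-space $u^\top y\le0$. By (1), we may relabel the vertices so that $u^\top v_0\le-1/d$. Then $G=S$ on the segment $[0,2v_0]$ and on the ball of radius $1/d$ about $v_0$. Both sets lie in $2\Delta$.

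*Elementwise atoms.* Popoviciu's inequality [14] states that every convex function $S$ on $\mathbb R$ satisfies
$$\sum_{i=1}^3S(y_i)+3S\Big(\frac{y_1+y_2+y_3}3\Big)-2\sum_{i<j}S\Big(\frac{y_i+y_j}2\Big)\ge0.\tag{3}$$
By linearity, (3) holds for sums of convex ridge functions on $\mathbb R^d$. Put $r=1/(2d)$ and $e=(v_1-v_0)/(d+1)$, and choose
$$y_1=v_0+rv_0,\qquad y_2=v_0+re,\qquad y_3=v_0-r(v_0+e).$$
These points lie within $1/d$ of $v_0$, where $t_0<0$. Their coordinates $(t_1,\dots,t_d)$ are $r(1,\dots,1)$, $r(-1,0,\dots,0)$, and $r(0,-1,\dots,-1)$. The left side of (3) therefore equals $-r$ for $P$. By (2), its value for $S$ is at most $(-r+12\delta)\lambda<0$. Hence this case cannot occur.

*Softmax atoms.* We first show that $\lambda\ge1$. For $m=0,\dots,4$, let $E_m=\exp\big((S-\ell)(mv_0/2)\big)$. This sequence is a positive combination of geometric sequences, so
$$E_0-4E_1+6E_2-4E_3+E_4\ge0.$$
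If $\lambda<1$, then (2) places the $E_m$ within $3\delta\lambda$ of $1,1,1,e^{\lambda/2},e^\lambda$, respectively. The displayed expression is then at most
$$(e^{\lambda/2}-1)(e^{\lambda/2}-3)+48\delta\lambda\le-\lambda/2+48\delta\lambda<0,$$
which is a contradiction.

Now let $w_i$ be the rows of $W$, and let $\pi_i$ be the softmax probabilities at $0$. Since $S\le G$ and $S(0)=G(0)$, (2) gives
$$\sum_i\pi_ie^{(w_i-p)^\top v_j}=e^{S(v_j)-\ell(v_j)}\le e^{\delta\lambda}.$$
Put $\chi(t)=e^t-1-t\ge0$. Summing over $j$ and using $\sum_jv_j=0$ yields
$$\sum_i\pi_i\sum_j\chi\big((w_i-p)^\top v_j\big)\le(d+1)(e^{\delta\lambda}-1).$$
Suppose that $\|w_i-p\|\ge\lambda/3$ for every $i$, and set $t=\lambda/(3d)$. By (1) and convexity of the exponential,
$$\chi(t)\le(d+1)(e^{3d\delta t}-1)\le3d(d+1)\delta\,(e^t-1).$$
However, $\chi(t)/(e^t-1)\ge t/(2+t)\ge1/(6d+1)$, because $\lambda\ge1$. This contradicts $3d(d+1)(6d+1)<30d^3$. Thus some $w_i$ lies within $\lambda/3$ of $p$ and belongs to $U(G)$. ∎

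We now apply the test at many locations. Let $o$ be the center of $\Omega$, and define the linear functional $m(G)=\int_\Omega G-G(o)$.

**Lemma 3** (Bound Independent of the Number of Modules). *Let $\eta>0$, and let finitely many simplices $x_c+2\eta\Delta$ be pairwise disjoint and contained in $[3/8,5/8]^d$. Write $\Lambda_c(G)=\Lambda(G(x_c+\eta\,\cdot))$. If $\nabla G\in\mathcal M_k$, then*
$$\sum_c\Lambda_c(G)\le3\cdot2^{d+3}\,\eta\,(k+1)^{1-1/d}\,m(G).\tag{4}$$

*Proof.* Both sides are linear in $G$, vanish on affine functions, and are continuous under uniform convergence on $\Omega$. It suffices to treat an atom $G$.

Let $p_o$ be a subgradient at $o$, and set $g(x)=G(x)-G(o)-p_o^\top(x-o)$. Then $g\ge0$ and $\int_\Omega g=m(G)$. Jensen's inequality on cubes of side $1/2$ gives $g\le2^dm(G)$ on $[1/4,3/4]^d$. Consequently, every subgradient of $G$ on $[3/8,5/8]^d$ lies within $2^{d+3}m(G)$ of $p_o$.

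Call $c$ *active* if $\Lambda_c(G)>0$. Let $U_c$ be the set of $q$ for which $G(x)-q^\top x$ has minimizers, all of them in $x_c+2\eta\Delta$. The sets $U_c$ are pairwise disjoint. The function $G(x_c+\eta\,\cdot)$ is an atom whose slopes are $\eta$ times those of $G$. By Lemma 2, each active $U_c$ contains a slope of $G$ and a ball of radius $\Lambda_c(G)/(3\eta)$.

There are therefore at most $k+1$ active indices. Comparing volumes gives
$$\sum_{c\text{ active}}\Big(\frac{\Lambda_c(G)}{3\eta}\Big)^d\le\big(2^{d+3}m(G)\big)^d.$$
Hölder's inequality now proves (4). ∎

Both parts of Lemma 2 are needed. The slope count limits the number of locations at which one atom passes the test. The volume bound prevents it from compensating with very large values at those locations.

### 4.3 The Sharp Approximation Rate

**Theorem 1** (Modules Cannot Replace Width). *There are an absolute constant $c_0>0$ and constants $c_d>0$ with the following property. For every $d\ge2$ and $k\ge1$, there is a $c_0d^{-14}$-strongly convex $F\in\mathcal F_d$ such that every $f=\nabla G\in\mathcal M_k$ satisfies*
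$$\|f-\nabla F\|_1\ge c_d\,k^{-1/d},\qquad\|f-\nabla F\|_\infty\ge c_0d^{-14}k^{-1/d},\qquad\sup_\Omega|G-F|\ge c_0d^{-14}k^{-2/d}.$$

*Proof.* **Construction.** Set $\omega=1/(40d)$, $\gamma=\omega/(2A)$, and $K=2+2d^{3/2}/\gamma$. Define
$$H(x)=\frac{\|x\|^2}2+\max_{c\in\mathbb Z^d}\Big\{\omega P(10(x-c))-\frac{\|x-c\|^2}2\Big\}.$$
Moving the first term inside the maximum shows that $H$ is convex. The function $\omega P(10\,\cdot)$ is $1/4$-Lipschitz. If $\|x-c\|\le1/4$, the term indexed by $c$ exceeds that indexed by $c'\ne c$ by at least $\frac12\|c-c'\|(\|c-c'\|-1)\ge0$. On this ball, $H$ therefore equals $\omega P(10(x-c))$ plus an affine function.

At any $x$, comparison with the nearest lattice point shows that a maximizing $c$ satisfies $\|x-c\|\le(1+\sqrt d)/2$. Hence $H(x)-\|x\|^2/2$ is $2\sqrt d$-Lipschitz. With $\xi$ uniform in the ball of radius $\gamma$, put
$$\widetilde H(x)=\mathbb E\,H(x+\xi)+\gamma\|x\|^2/2.$$
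By the divergence theorem, the average of a $B$-Lipschitz function over such balls has a $(dB/\gamma)$-Lipschitz gradient. Thus $\widetilde H$ is $\gamma$-strongly convex with $K$-Lipschitz gradient.

Let $n$ be the least positive integer with
$$n^{d-1}\ge2^{d+7}(dK/\omega)(k+1)^{1-1/d},\tag{5}$$
and set
$$h=\frac1{8n},\qquad F(x)=\frac{h^2}K\widetilde H(x/h).$$
Then $F\in\mathcal F_d$ is $(\gamma/K)$-strongly convex. Both $K/\gamma$ and $KA/\omega$ are $O(d^{27/2})$. Since $dK/\omega$ grows polynomially in $d$, we also have $n\le Ck^{1/d}$ for an absolute constant $C$.

**Testing the target.** Fix $\tau$ with $\|\tau\|\le\gamma$. In Lemma 3, take $\eta=h/10$ and $x_c=h(c+\tau)$ for $c\in\{3n+1,\dots,4n\}^d$. On $2\Delta$, the function $y\mapsto\widetilde H(c+\tau+y/10)$ differs from $\omega P(y)$ plus an affine function by at most $\gamma/2+\gamma/50<\gamma$. Therefore
$$\Lambda_c(F)\ge\frac{h^2}K(\omega-A\gamma)=\frac{\omega h^2}{2K}.$$

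**Testing the network.** By convexity,
$$m(G)\le\int_\Omega f(x)^\top(x-o)\,dx\le\frac d{12}+\frac{\sqrt d}2\|f-\nabla F\|_1.$$
Likewise, $m(F)\le d/12$, so $m(G)\le d/12+2\sup_\Omega|G-F|$. If $m(G)>d$, all three errors exceed $1/2$ and we are done. Otherwise, (4) and (5) give $\sum_c\Lambda_c(G)\le n^d\omega h^2/(4K)$. With $E=F-G$, we obtain
$$\sum_c\Lambda_c(E)\ge\frac{n^d\omega h^2}{4K}\qquad\text{for every }\|\tau\|\le\gamma.\tag{6}$$

**Error bounds.** We have $|\Lambda_c(E)|\le A\sup_\Omega|E|$ and $|\Lambda_c(E)|\le(Ah/5)\|\nabla E\|_\infty$. Together with (6), these prove the two uniform bounds.

For the mean error, write each difference $E(x_c+\eta y)-E(x_c)$ as an integral along a segment. Then average over $\tau$ in the ball of radius $\gamma$, whose volume we denote by $V$. This gives
$$\mathbb E_\tau|\Lambda_c(E)|\le\frac{Ah}{5Vh^d}\int_{\|x-hc\|\le h/4}\|\nabla E(x)\|\,dx.$$
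The balls on the right are disjoint subsets of $\Omega$, and $n^dh^d=8^{-d}$. Hence (6) implies $\|\nabla E\|_1\ge8^{-d}V\omega h/(KA)$. ∎

Thm. 1 and Prop. 1(a) determine the rate. For fixed $d\ge2$, in mean, root mean squared, or uniform error,
$$\sup_{F\in\mathcal F_d}\ \inf_{f\in\mathcal M_k}\ \mathrm{error}(f,\nabla F)=\Theta(k^{-1/d}).$$
Uniform accuracy $\epsilon$ can thus require an individual module of width $(c_0/(d^{14}\epsilon))^d$, however many modules are available. The saving suggested in [1, Sec. 5.1] allows error $\epsilon$ in each summand, although these errors add. Thm. 1 shows that no other way of splitting the potential recovers that saving.

Taking $k=1$ gives the following consequence.

**Corollary 1.1.** *For $d\ge2$, mGradNet-Ms with elementwise activations do not universally approximate gradients of functions in $\mathcal F_d$, even with unrestricted widths, numbers of modules, activations, and gates.*

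**Remark 1.** The dimension and sign assumptions are both necessary. Softmax modules of width two represent sigmoid ridge gradients. Their nonnegative sums are universal when $d=1$, by Prop. 1(b). Their signed sums are universal in every dimension, because softplus ridge functions span a dense subspace of $C^1(\Omega)$ [15, Thm. 4.1].

## 5. Lower Bounds for Cascaded Networks (mGradNet-C)

Cascaded networks represent gradients of sums of convex ridges, so we test them on a single ridge. One spline activation approximates such a target to any accuracy as its knots are refined. We show that deepening a channel does not have the same effect.

**Definition 3.** An activation $\sigma\in C^1(\mathbb R)$ is *standard* if $\sigma'>0$ and $(\sigma')^{-1/2}$ is convex. The class $\mathcal C_k$ consists of all cascaded networks of width $k$ and any depth whose activations are standard. Activations may differ between layers and channels.

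The three activations recommended in [1, Sec. 6.2] are standard. For tanh, sigmoid, and softplus, $(\sigma')^{-1/2}$ equals $\cosh z$, $2\cosh(z/2)$, and $\sqrt{1+e^{-z}}$, respectively.

### 5.1 An Inequality for All Channels

**Lemma 4** (No Plateau Between Two Rises). *Every channel $g$ with standard activations satisfies*
$$2r\,g'(s)\ge\min\{g(s)-g(s-r),\ g(s+r)-g(s)\}\qquad(s\in\mathbb R,\ r>0).\tag{7}$$

*Proof.* Fix $s$ and $r$. For a function $z$ with positive derivative, define
$$p(z)=\frac{rz'(s)}{z(s)-z(s-r)},\qquad q(z)=\frac{rz'(s)}{z(s+r)-z(s)}.$$
We claim that every stage of a channel is either constant, or has positive derivative and satisfies $p+q\ge1$. This implies (7). Increasing affine functions have $p+q=2$. Positive scalings and biases do not change $p$ or $q$, so two operations remain.

*Skip connections.* Adding a nonnegative multiple of the input adds the same nonnegative number to the numerator and denominator of each ratio. Each ratio therefore moves toward $1$. The new sum is at least $\min\{p,1\}+\min\{q,1\}\ge1$.

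*Activations.* Put $y=z(s)$, $a=y-z(s-r)$, and $b=z(s+r)-y$. Scale $\sigma$ so that $\sigma'(y)=1$. By convexity, there is $\kappa$ such that $\sigma'(y+t)^{-1/2}\ge1+\kappa t$ for all $t$. If $1+\kappa b>0$, then
$$\sigma(y+b)-\sigma(y)\le\int_0^b\frac{dt}{(1+\kappa t)^2}=\frac b{1+\kappa b}.$$
This proves the first inequality below, which is trivial when $1+\kappa b\le0$. The second follows in the same way:
$$\frac1{\sigma(y+b)-\sigma(y)}\ge\frac1b+\kappa,\qquad\frac1{\sigma(y)-\sigma(y-a)}\ge\frac1a-\kappa.$$
Adding them and multiplying by $rz'(s)$ gives $p(\sigma\circ z)+q(\sigma\circ z)\ge p(z)+q(z)$. ∎

The next lemma shows that, outside one short interval, a channel cannot rise much without also rising on a prescribed periodic set.

**Lemma 5** (One Exceptional Interval per Channel). *Let $g\in C^1(\mathbb R)$ be nondecreasing and satisfy (7). Let $Z\subset\mathbb R$ be $h$-periodic, with measure $h/4$ per period. There is an interval $J$ of length less than $10h$ such that*
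$$\int_{[0,1]\setminus J}g'\le540\int_{[0,1]\cap Z}g'.$$

*Proof.* Let $I_0=[0,1]$. Obtain $I_{m+1}$ from $I_m$ by removing the outer third on which $g$ has the smaller increment, and call that increment $e_m$. Let $J$ be the first $I_m$ shorter than $10h$. Applying (7) with $r=2|I_m|/3$ gives $g'\ge3e_m/(4|I_m|)$ on the middle third of $I_m$.

Since $1/3-(2/3)^5>1/5$, this middle third contains an interval $B_m$ of length at least $|I_m|/10$ that avoids $I_{m+5}$. If $|I_m|\ge10h$, then $|B_m|\ge h$, so $|B_m\cap Z|\ge|B_m|/8$. Hence
$$e_m\le\frac{320}3\int_{B_m\cap Z}g'.$$
A point belongs to at most five of the sets $I_m\setminus I_{m+5}$. Summing over the steps before $J$ proves the claim. ∎

### 5.2 The Sharp Approximation Rate

**Theorem 2** (Depth Cannot Replace Width). *For every $d,k\ge1$, there is $F(x)=\psi(x_1)$ in $\mathcal F_d$, with $1/2000\le\psi''\le1$ almost everywhere, such that every $f\in\mathcal C_k$ satisfies*
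$$\|f-\nabla F\|_1\ge10^{-6}/k.$$

*Proof.* Set $n=24k$, $h=1/n$, and $\mu=1/2000$. Let $\psi''=\mu$ on the intervals $[jh,(j+\frac12)h]$ for $j\in\mathbb Z$, and let $\psi''=1$ elsewhere.

Fix $x_2,\dots,x_d$, and let $u(s)$ be the first coordinate of $f(s,x_2,\dots,x_d)$. Up to a constant, $u$ is a sum of $k$ functions $w\,g(ws+b)$ with $w,b\in\mathbb R$ and $g$ a channel. Each is nondecreasing and satisfies (7), whatever the sign of $w$. Write $E=u-\psi'$.

For $\tau\in[0,1/4]$, put $s_j=(j+\tau)h$ and $Z=\bigcup_{j\in\mathbb Z}[s_j,s_j+h/4]$. Define
$$\Sigma_\tau=\sum_{j=0}^{n-1}\big(|E(s_j)|+|E(s_j+h/4)|\big).$$
Apply Lemma 5 to each summand of $u$, and let $X$ be the union of the $k$ exceptional intervals. Since $\psi''=\mu$ on $Z$,
$$\int_{[0,1]\setminus X}u'\le540\int_{[0,1]\cap Z}u'\le540(\mu/4+\Sigma_\tau).$$

The set $X$ meets at most $11k$ of the intervals $[s_j,s_{j+1}]$ with $0\le j\le n-2$. At least $12k$ of them avoid $X$, and $\psi'$ increases by at least $h/2$ on each. Hence
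$$\int_{[0,1]\setminus X}u'\ge\tfrac14-2\Sigma_\tau.$$
Combining the two bounds gives $542\Sigma_\tau\ge1/8$. The average of $\Sigma_\tau$ over $\tau$ is at most $(4/h)\int_0^1|E|$. Therefore $\int_0^1|E|\ge h/17344\ge10^{-6}/k$. Integrating over $x_2,\dots,x_d$ completes the proof. ∎

By Prop. 1(b), one tanh or sigmoid layer already attains this order.

### 5.3 Activations That Make Depth Sufficient

Lemma 4 identifies one obstruction to universality at width one. For smooth activations, the only others are convexity and concavity of the activation itself.

**Theorem 3** (Characterization of Universal Channels). *Let $\sigma\in C^3(\mathbb R)$ with $\sigma'>0$. Channels with activation $\sigma$ and an output bias universally approximate the continuous nondecreasing functions on $[0,1]$ if and only if none of $\sigma$, $-\sigma$, and $(\sigma')^{-1/2}$ is convex.*

*Proof.* If $\sigma$ is convex or concave, so is every channel. If $(\sigma')^{-1/2}$ is convex, Thm. 2 applies with $d=k=1$. This proves necessity.

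For sufficiency, let $\mathcal G$ consist of the locally uniform limits, on open intervals, of compositions of $\sigma$ and increasing affine maps. This class is closed under composition and locally uniform limits, and its members are limits of channels with an output bias. Call a continuous function $v$ a *direction* if, on every relatively compact subinterval of its domain, $\mathcal G$ contains maps $z+\tau v(z)+o(\tau)$ as $\tau\downarrow0$, with uniform remainder. Directions on a given interval form a closed convex cone. By convergence of Euler's method, the forward flow of a locally Lipschitz direction belongs to $\mathcal G$ wherever it exists.

For $z_0\in\mathbb R$, Taylor expansion gives
$$\sigma_\epsilon(z):=\frac{\sigma(z_0+\epsilon z)-\sigma(z_0)}{\epsilon\sigma'(z_0)}=z+a\epsilon z^2+b\epsilon^2z^3+o(\epsilon^2),$$
where $a=\sigma''(z_0)/(2\sigma'(z_0))$ and $b=\sigma'''(z_0)/(6\sigma'(z_0))$. Since $\sigma''$ takes both signs, $\pm z^2$ are directions. Their flows and the affine maps give every increasing fractional linear map on either side of its pole. Hence $\mathcal G$ contains
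$$\frac{\sigma_\epsilon(z)}{1+a\epsilon\sigma_\epsilon(z)}=z+(b-a^2)\epsilon^2z^3+o(\epsilon^2).$$
With $u=(\sigma')^{-1/2}$, we have $b-a^2=-u''(z_0)/(3u(z_0))$. By assumption, $u$ is not convex. It is not concave either, since it is positive and nonconstant on $\mathbb R$. Thus $\pm z^3$ are directions.

Conjugating by $z\mapsto-1/(z-p)$ shows that $\pm1/(z-p)$ are directions on $(-\infty,p)$. On $[-R,R]$, the closed span of these functions for $p>R$ contains the constants, by letting $p\to\infty$. It contains all powers of $1/(z-p)$, by differentiating in $p$. By the Stone–Weierstrass theorem, every continuous function on $\mathbb R$ is a direction.

Finally, let $\theta$ be smooth with $\theta'>0$, and with $\theta'=1$ outside a compact set. The maps $\theta_t=(1-t)\,\mathrm{id}+t\theta$ form the flow of $v_t=(\theta-\mathrm{id})\circ\theta_t^{-1}$, which is Lipschitz in time and space. Freezing $v_t$ on short time intervals shows that $\theta\in\mathcal G$. Restrictions of such maps are dense in the continuous nondecreasing functions on $[0,1]$. ∎

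**Remark 2.** The high-dimensional experiments in [1, App. B] use $\sigma(z)=\alpha\tanh z+\beta(z-\tanh z)$. For distinct $\alpha,\beta>0$, the derivative $\sigma'$ is even and nonconstant, and $(\sigma')^{-1/2}$ is bounded and nonconstant. All three obstructions are therefore absent. This change of activation makes a single channel universal, which no amount of depth achieves with tanh.

## 6. Conclusion

We determined the worst-case approximation rates of modular and cascaded monotone gradient networks when only their hidden width is limited. Unlimited gated softmax modules retain the rate $k^{-1/d}$ of one module. Unlimited tanh or sigmoid layers retain the rate $1/k$ of one layer on a ridge. For cascades, we also identified exactly which smooth activations remove the restriction. These are worst-case results with targets depending on $k$, and they do not exclude gains on particular potentials such as those tested in [1]. We have not optimized the constants, and we leave open whether the same rates persist for condition numbers arbitrarily close to one.

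## References

[1] S. Chaudhari, S. Pranav, and J. M. F. Moura, "Gradient networks," *IEEE Trans. Signal Process.*, vol. 73, pp. 324–339, 2025.

[2] A. Goujon, S. Neumayer, P. Bohra, S. Ducotterd, and M. Unser, "A neural-network-based convex regularizer for inverse problems," *IEEE Trans. Comput. Imaging*, vol. 9, 2023.

[3] G. C. Calafiore, S. Gaubert, and C. Possieri, "Log-sum-exp neural networks and posynomial models for convex and log-log-convex data," arXiv:1806.07850.

[4] R. M. Dudley, "Metric entropy of some classes of sets with differentiable boundaries," *J. Approx. Theory*, vol. 10, 1974.

[5] E. M. Bronshtein and L. D. Ivanov, "The approximation of convex sets by polyhedra," *Siberian Math. J.*, vol. 16, 1975.

[6] K. Liu, J. Hu, and W. Peng, "SOC-ICNN: From polyhedral to conic geometry for learning convex surrogate functions," arXiv:2604.22355.

[7] Y. Park and Y. Kim, "Structure-preserving neural approximation of convex, semiconvex, and quasiconvex functions," arXiv:2611.24325.

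[8] G. C. Shephard, "Approximation problems for convex polyhedra," *Mathematika*, vol. 11, 1964.

[9] E. Bakaev, F. Brunck, and A. Yehudayoff, "Approximation depth of convex polytopes," arXiv:2507.07779.

[10] E. Bakaev, F. Brunck, C. Hertrich, D. Reichman, and A. Yehudayoff, "On the depth of monotone ReLU neural networks and ICNNs," arXiv:2505.06169.

[11] V. Ismailov, "Universal approximation theorem for input-connected multilayer perceptrons," arXiv:2601.14026.

[12] W. de Melo and S. van Strien, *One-Dimensional Dynamics*. Springer, 1993.

[13] Q. Li, T. Lin, and Z. Shen, "Deep learning via dynamical systems: An approximation perspective," *J. Eur. Math. Soc.*, vol. 25, 2023.

[14] T. Popoviciu, "Sur certaines inégalités qui caractérisent les fonctions convexes," *An. Ştiinţ. Univ. Al. I. Cuza Iaşi*, vol. 11B, 1965.

[15] A. Pinkus, "Approximation theory of the MLP model in neural networks," *Acta Numerica*, vol. 8, 1999.
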